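# Repeated Loss of Generalization in the Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network is trained on $p$ copies of one standard. In each copy a group of coordinates is distorted by the same amount $x$, and the groups may overlap. For large $p$ we choose groups, on $2^{\Theta(p^2)}$ neurons, such that as $x$ varies the ground state alternates $2^{\Omega(p^2)}$ times between the standard and configurations almost orthogonal to it. No choice of groups gives more than $2^{p^2+1}$ rebuildings of the ground state. The construction also shows that the largest ground-state degeneracy for $p$ binary patterns is $2^{\Theta(p^2)}$.

## Basic Model

Let $D$ be a $(p\times n)$-matrix of zeros and ones, and let $E$ be the matrix of ones of the same size. We study the problem

$$F(\sigma,x)=\|S(x)\sigma\|^2\to\max,\qquad S(x)=E-xD,\qquad \sigma\in\{\pm1\}^n. \tag{1}$$

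The connection matrix is thus the Hebb matrix $S^{\mathrm T}S$. A maximizer is a *ground state*, and we identify $\sigma$ with $-\sigma$. Each $F(\sigma,\cdot)$ is a polynomial of degree at most two. A *rebuilding* is a point at which the polynomial representing $\max_\sigma F(\sigma,x)$ changes.

> The network is shown the standard $\varepsilon=(1,\dots,1)$ a total of $p$ times. At the $l$th showing, the coordinates marked in the $l$th row of $D$ read $1-x$ instead of $1$. The network generalizes correctly if $\varepsilon$ is its only ground state.

Litinskii [1,2] solved (1) for disjoint groups of equal size. There are then at most $p$ rebuildings, and the standard is lost for good at the first one. In his rotated model, and in his model with unequal distortions [1,3], the ground state is always one of $2^p$ explicit vectors. We ask how large these counts can become when the disjointness of the groups and the equality of their sizes are dropped.

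At $x=2$, problem (1) is the classical Hopfield model with arbitrary binary patterns. It is known that such a network can have exponentially many stable states in $p$ [4]. Degenerate ground states of multiplicative networks were studied in [5]. We know of no earlier example with $p$ binary patterns and more than $2^{O(p)}$ ground states.

## Main Results

**1°. Upper bounds.** We use the usual count for forms of low rank [6]. In this item $D$ may be any real matrix.

Let $d_i$ and $s_i=\mathbf 1-xd_i$ be the columns of $D$ and $S$. Reversing one spin of a ground state cannot increase $F$, so

$$\sigma_i\,(s_i\cdot S\sigma)\ge\|s_i\|^2. \tag{2}$$

For all but finitely many $x$, no $s_i$ vanishes. Then $\sigma_i$ is the sign of an affine function of $d_i$ that is nonzero at every column. If $D$ has $n'$ different columns, the Schläfli–Cover bound [7] leaves at most

$$C(n',p)=\sum_{i=0}^{p}\binom{n'-1}{i}\le (n')^p$$

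such configurations, up to sign.

Two different polynomials of degree at most two cross at most twice. Hence the sequence of maximal polynomials has no subsequence $a,b,a,b$. A sequence on $C$ symbols with this property and without equal neighbours has length at most $2C-1$ [8]. Therefore

$$\text{the number of rebuildings is at most }2C(n',p)-2. \tag{3}$$

For a matrix of zeros and ones, $n'\le2^p$ and $C(n',p)\le2^{p^2}$.

**2°. Weighted networks.** A *weighted network with $P$ patterns* is a finite list of neurons with columns $\xi_i\in\{\pm1\}^P$ and weights $w_i>0$. Put

$$V(\sigma)=\sum_iw_i\sigma_i\xi_i,\qquad M(\sigma)=\sum_iw_i\sigma_i .$$

If the weights are rational, we clear denominators and replace each neuron by the corresponding number of identical neurons. By (2), neurons with the same nonzero column have the same spin in a ground state. So the weighted and the ordinary network have the same ground states.

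**3°. Chains.** Let $\gamma_k=2k-K-1$ and $m_k=1-2v_k$, where $0\le v_k\le1$ and $k=1,\dots,K$. Expanding the square gives

$$\Big(\sum_km_k\Big)^2+2\sum_k\gamma_km_k=K^2-4\Delta(v), \tag{4}$$

where

$$\Delta(v)=\sum_k(2k-1)v_k-\Big(\sum_kv_k\Big)^2=\sum_kv_k(1-v_k)+2\sum_{k<l}(1-v_k)v_l. \tag{5}$$

The function $\Delta$ is concave and nonnegative. It vanishes exactly at the $K+1$ *steps* $v=(1,\dots,1,0,\dots,0)$. At every other vertex of the cube it is at least $2$. We label a step by its number of ones.

**4°. Many chains on few patterns.** Let $r\ge32$ be a power of two, and put

$$K=2^r,\qquad \Omega=\{0,1\}\times\{0,\dots,K\}^{r-1},\qquad s(u)=u_2+\dots+u_r .$$

An *additive function* on $\Omega$ is a function given in the form $\psi(u)=\sum_{j=1}^r\psi_j(u_j)$. Its *size* is $|\psi|=\max_{j,k}|\psi_j(k)|$. It is *integral* if all the $\psi_j(k)$ are integers.

**Lemma 1.** *For every integral additive $\psi$ there are $5r-1$ integral additive functions, each of size at most $r|\psi|$, whose squares add up to $r^2|\psi|^2-\psi(u)^2$.*

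We call these functions the *complement* of $\psi$.

*Proof.* Let $(\eta_{ij})$ be a Hadamard matrix of order $r$ whose first row consists of ones. The squares of the functions $\sum_j\eta_{ij}\psi_j(u_j)$, $i=2,\dots,r$, add up to $r\sum_j\psi_j(u_j)^2-\psi(u)^2$. By Lagrange's theorem, each integer $r(|\psi|^2-\psi_j(k)^2)$ is a sum of four squares. This gives four more functions of $u_j$ for each $j$. ∎

The next lemma contains the main construction. It is proved in the Appendix.

**Lemma 2.** *Let $\psi^1,\dots,\psi^f$ be additive functions with $\sum_\nu|\psi^\nu|\le1/(16rK)$. Put*

$$P=45r+f,\qquad L=2^{4P},\qquad W=2L+(3r-1)K.$$

*There is a weighted network with $P$ patterns, at most $2^{2P}$ neurons and total weight $W$, together with distinct configurations $\sigma^u$, $u\in\Omega$, such that $\sigma^0=\varepsilon$ and:*

*(a) $M(\sigma^u)=W-2Lu_1-2s(u)$, and the last $f$ coordinates of $V(\sigma^u)$ are $\psi^1(u),\dots,\psi^f(u)$;*

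*(b) $\|V(\sigma^u)\|^2=\mathrm{const}+\sum_\nu\psi^\nu(u)^2$;*

*(c) every other configuration has $\|V(\sigma)\|^2\le\max_u\|V(\sigma^u)\|^2-2^{-P}$.*

*If all the $\psi^\nu_j(k)$ are rational, so are the weights.*

**5°. Theorem 1.** *Let $p\ge3520$ and $c=10^{-5}$. There are a $(p\times n)$-matrix $D$ of zeros and ones with $n\le2^{O(p^2)}$, an integer $g\ge2^{cp^2}$, and points $x_0<x_1<\dots<x_{2g}$ with the following properties.*

- *At $x_0,x_2,\dots,x_{2g}$ the standard is the only ground state.*
- *At $x_1,x_3,\dots,x_{2g-1}$ the ground state $\sigma$ is unique and $|\sigma\cdot\varepsilon|\le2^{-p}n$. These $g$ ground states are all different.*

*In particular there are at least $2g$ rebuildings. Conversely, for all $p$ and $n$, every $(p\times n)$-matrix of zeros and ones gives fewer than $2^{p^2+1}$ rebuildings.*

*Proof.* The last assertion is (3). For the construction, let $r$ be the largest power of two with $110r\le p$, so that $r\ge32$ and $r>p/220$. Put $P=\lceil p/2\rceil$ and $\kappa=p-2(P-1)\in\{1,2\}$. This fixes $L$, $W$ and $f=P-45r\ge10r$.

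*The competitors of the standard.* The function $s$ takes at most $rK$ values. So for some $s_0$ the set $\mathcal U=\{u:\ u_1=1,\ s(u)=s_0\}$ has

$$g\ge (K+1)^{r-1}/(rK)\ge2^{r^2/2}\ge2^{cp^2}$$

elements. On $\mathcal U$, the quantity in Lemma 2(a) has the constant value $M_0=(3r-1)K-2s_0$, and $1\le M_0\le3rK$.

Put $\bar a=4(K+1)^{r-1}$ and define two integral additive functions:

$$a(u)=4\sum_{j=2}^r(K+1)^{j-2}u_j,\qquad h(u)=W\bar a\,\big(s(u)-s_0u_1\big)+1-u_1 .$$

We have $0\le a\le\bar a-4$, and on $\mathcal U$ the values of $a$ are distinct multiples of $4$. Also $h(0)=1$, $h=0$ on $\mathcal U$, and $|h|\ge W\bar a$ everywhere else.

*The network.* Put $\Gamma=p(W^2-M_0^2)$ and $\alpha=\kappa^2M_0^2/\Gamma$. For a small $\delta>0$, apply Lemma 2 to the following list, filled up with zero functions:

- the function $\delta a$;
- the complement of $a$, multiplied by $\delta\sqrt{(\alpha+\kappa)/2}$;
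- the complement of $h$, multiplied by $\delta\sqrt{\alpha/2}$.

Let $A(\sigma)$ be the coordinate of $V(\sigma)$ that corresponds to $\delta a$. Take that pattern $\kappa$ times, and take every other pattern together with its negative. This gives $p$ patterns, with columns $\tilde\xi_i\in\{\pm1\}^p$.

Define $d_i=(\mathbf 1-\tilde\xi_i)/2$. Then $\mathbf 1-xd_i=\frac x2(\tilde\xi_i+\tau\mathbf 1)$, where $\tau=2/x-1$. Up to a positive factor, the weighted form of (1) is

$$\Phi(\sigma)=2\|V\|^2-(2-\kappa)A^2+2\kappa\tau MA+p\tau^2M^2. \tag{6}$$

We set $\tau=\delta\kappa M_0z/\Gamma$, with $|z|\le\bar a$.

*The ground states.* Always $|A|,|M|\le W$, while $|A(\sigma^u)|\le\delta\bar a$. Suppose $|\tau|<1$. By (6) and Lemma 2(c), any configuration other than the $\sigma^u$ falls below the best $\sigma^u$ by at least

$$2^{1-P}-\delta^2\bar a^2-2(p+4)|\tau|W^2.$$

For small $\delta$ this is at least $2^{-P}$.

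It remains to compare the $\sigma^u$. Write $a,h,M$ for the values at $u$. Lemmas 1 and 2(b) give

$$2\|V(\sigma^u)\|^2=\mathrm{const}+\delta^2\big[(2-\alpha-\kappa)a^2-\alpha h^2\big].$$

Substituting in (6), we obtain

$$\frac{\Phi(\varepsilon)-\Phi(\sigma^u)}{\delta^2\alpha}=a^2-2\frac M{M_0}az+\frac{W^2-M^2}{W^2-M_0^2}z^2+h^2-1. \tag{7}$$

If $u\notin\mathcal U\cup\{0\}$, the right side is at least $W^2\bar a^2-2W\bar a^2-1\ge1$, because $0<M\le W$. If $u\in\mathcal U$, it equals

$$\big(z-a(u)\big)^2-1.$$

So for each $u\in\mathcal U$, the only ground state at $z=a(u)$ is $\sigma^u$, and the only ground state at $z=a(u)\pm2$ is $\varepsilon$. In each case the maximum exceeds all other values by at least $\min(2^{-P},\delta^2\alpha)$. Since $x$ is a monotone function of $z$, this gives the required alternation.

*Integer weights.* The numbers $W$, $\Gamma$, $\alpha$ and $1/\alpha$ are at most $2^{O(p)}$, and $\bar a,|h|\le2^{O(p^2)}$. Hence $\delta=2^{-C_1p^2}$ meets all the requirements above, for an absolute constant $C_1$.

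Round each weight up to a multiple of $2^{-C_2p^2}$. This changes every value of $\Phi$ and $M$ by at most $2^{O(p)-C_2p^2}$. For a large absolute integer $C_2$, the ground states at the chosen points therefore stay the same. By 2° we obtain an ordinary network with $n\le2^{O(p^2)}$.

Before rounding, the relative overlap of $\sigma^u$, $u\in\mathcal U$, with the standard was $M_0/W\le2^{-3P}$. After rounding it is still at most $2^{-p}$. ∎

## Generalizations of the Basic Model

**1°. Degeneracy.** We now fix $x=2$, so that $S$ is an arbitrary matrix of signs.

**Theorem 2.** *A Hebbian network with $p$ binary patterns has at most $2^{p^2}$ ground states. For $p\ge3520$ and a suitable number of neurons, some such network has at least $2^{cp^2}$ ground states.*

*Proof.* At $x=2$ no column vanishes, so the upper bound is the count following (2).

For the lower bound, take $r$ as in Theorem 1 and apply Lemma 2 to $p-45r$ zero functions. The weights are rational, and the ground states are exactly the $2(K+1)^{r-1}\ge2^{r^2/2}$ configurations $\sigma^u$. ∎

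**2°. Testing the standard.** In [1], a single inequality tells whether the standard is the ground state. With overlapping groups, the test is as hard as enumerating the candidates, up to a constant in the exponent. The lower bound assumes the exponential time hypothesis (ETH).

The closest results are the recent hardness theorems for norm maximization over zonotopes [9,10], which allow arbitrary rational generators. Here every generator has to be a multiple of a sign vector.

**Theorem 3.** *Let a Hebbian network with $p$ binary patterns be given by its different columns and their multiplicities, written in binary. Let $I$ be the length of this input. Whether $\varepsilon$ is a ground state can be decided in time $2^{O(p^2)}I^{O(1)}$. Under ETH it cannot be decided in time $2^{o(p^2)}I^{O(1)}$.*

*Proof.* For the upper bound, enumerate the cells of the arrangement of at most $2^p$ hyperplanes orthogonal to the columns [6].

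For the lower bound we use a standard consequence of ETH, which follows from the sparsification lemma [11] and the textbook reduction from 3-SAT. It states that Subset Sum with $m$ positive integers and a positive target $t$, all of $O(m)$ bits, cannot be solved in time $2^{o(m)}$.

Let $r\ge32$ be the least power of two with $r(r-1)\ge m$. Distribute the numbers into lists $j=2,\dots,r$ of length $r$, padding with zeros. Let $c_j(k)$ be the sum of the part of list $j$ selected by the binary digits of $k\bmod K$. Put

$$h(u)=2\Big(\sum_{j\ge2}c_j(u_j)-tu_1\Big)+1-u_1.$$

Then $h(0)=1$, and $h$ has a zero exactly when the instance is solvable.

We modify the complement of $h$ so that it is easy to compute. Keep its $r-1$ Hadamard functions. Replace each sum of four squares by the square of one dyadic number, with error at most $1/(4r)$. Round upwards for $k=0$ and downwards otherwise. The squares of these $2r-1$ functions add up to

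$$\mathrm{const}-h(u)^2+e(u),\qquad\text{where } 0\le e(0)-e(u)\le\tfrac12.$$

Multiply the functions by a sufficiently small dyadic number $2^{-O(r^2)}$ and apply Lemma 2. The standard is then a ground state exactly when $h$ has no zero.

The network has $O(r)$ patterns and $2^{O(r)}$ columns, and its weights are dyadic numbers of $O(r^2)$ bits. The construction in the Appendix takes time $2^{O(r)}$, since the four-square decompositions used there concern integers at most $2^{O(r)}$ and can be found by search. As $r=O(\sqrt m)$, the supposed algorithm would solve Subset Sum in time $2^{o(m)}$. ∎

**3°. Unequal distortions.** Let $D$ now be a real matrix. The number of rebuildings is no longer bounded in terms of $p$ alone, and we find its exact order in $n$. The closest construction is that of zonotopes with large plane sections [12]. It also combines families of parallel hyperplanes with a zigzag path, but for a linear objective.

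**Theorem 4.** *For $n>2p$, the largest number of rebuildings over all real $(p\times n)$-matrices $D$ lies between $(n/2p)^p-1$ and $2(en/p)^p$. For fixed $p$ it is therefore of order $n^p$.*

*Proof.* The upper bound follows from (3).

For the lower bound, divide $S(x)$ by $x$ and rotate $\mathbb R^p=\mathbb R\times\mathbb R^{p-1}$. The columns take the form $b_i+t(1,\ell)$, where $t$ is proportional to $1/x$. The vectors $b_i\in\mathbb R^p$ and $\ell\in\mathbb R^{p-1}$ are at our disposal.

Put $K=\lfloor(n-1)/2p\rfloor$, $\rho^2=5(K+1)$ and $T=\mathrm{Id}-\frac\delta2\ell\ell^{\mathrm T}$. Let $t=\delta\theta$, with $0<\theta<K+1$. We use three kinds of neurons.

- There are $q=n-(2p-1)K\ge K+1$ identical neurons with $b=\frac1q(1/\delta,\ \delta c_0\ell)$. By (2) we may take all their spins to be $+1$.
- For $k=1,\dots,K$ there is a neuron with $b=(-\delta k,\ \delta c_k\ell)$. Call its spin $\omega_k$.
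- For each basis vector $e_j$ of $\mathbb R^{p-1}$ and each $k=1,\dots,K$ there is a pair with $b=\pm\frac12(\delta\rho^2\gamma_k,\ \rho Te_j)$. Let $m_{jk}$ be half the difference of its spins.

Write $\lambda=\rho\sum_{j,k}m_{jk}\ell_j$ and $\chi=c_0+\sum_kc_k\omega_k$. Let $M$ be the sum of all spins and $M'$ the sum of the spins in the pairs. Let $\Delta$ be the sum of the quantities (5) over $j$. By (4), up to terms independent of the configuration, the functional equals

$$2\sum_k(\theta-k)\omega_k+2\theta M'-4\rho^2\Delta+\delta\big[2(\chi+\theta M)\lambda-\lambda^2\big]+O(\delta^2).$$

A pair with equal spins contributes at least $1/4$ to $\Delta$, so $|M'|\le8\Delta$. Let $k<\theta<k+1$, with $k\in\{0,\dots,K\}$. The terms without $\delta$ are then maximal exactly when $\Delta=0$ and $\omega_i=+1$ just for $i\le k$. These configurations are labelled by steps $u\in\{0,\dots,K\}^{p-1}$. All of them have $M=M_k=q+2k-K\ge1$.

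Choose $c_0,\dots,c_K$ so that $\chi=-(k+\frac12)M_k$ on these configurations, for every $k$. This is a nonsingular linear system. Choose $\ell$ so that the values $\lambda(u)$ are distinct and less than $1/2$ in modulus.

At $\theta=k+\frac12+\lambda(u)/M_k$ the bracket equals $2\lambda(u)\lambda-\lambda^2$, which is maximal only at $u$. So for small $\delta$, each of $(K+1)^p\ge(n/2p)^p$ configurations is the only ground state at some $x$. ∎

## Consequences and Interpretations

**1°.** For disjoint groups, one critical distortion separates correct generalization from failure. For overlapping groups no such boundary need exist. A larger distortion can restore the standard exactly after practically all overlap with it has been lost. The largest possible number of these restorations is $2^{\Theta(p^2)}$.

**2°.** The network in Theorem 1 has to be large. Write $F=pM^2-2xMX+x^2\|D\sigma\|^2$, where $M=\sum_i\sigma_i\ge0$ and $X=\mathbf 1\cdot D\sigma$. For a matrix of zeros and ones, $X$ is an integer with $|X|\le np$. Each pair $(M,X)$ supplies at most one maximal polynomial, so there are fewer than $2(n+1)(2np+1)$ rebuildings. Hence $n\ge2^{\Omega(p^2)}$ is necessary.

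**3°.** These are worst-case results about ground states. The multiplicities are finely tuned, the alternation takes place in a very short interval near $x=2$, and other local maxima are not excluded. We have not optimized the constant $c$, and we do not know whether it can approach $1$.

## Appendix: Proof of Lemma 2

A chain with $2^r$ steps needs about $r$ patterns to tell its members apart. To fit $r-1$ chains into $O(r)$ patterns, the chains must share these patterns without disturbing each other. We achieve this by writing $\gamma_k$ as a difference of two numbers with a common uniform shift, so that all their binary digits but one average to zero. This is the idea of subtractive dither in quantization [13].

**1°. The network.** Put

$$N=32r,\qquad B=4r,\qquad\beta=2^{2-B},\qquad H(u)=\sum_{j\ge2}u_j(K-u_j).$$

Place the complement of $H$, multiplied by $\beta$, in front of the given list. Its total size is at most $5r^22^{-2r}\le1/(16rK)$. Denote the enlarged list by the vector $\Psi(u)=\sum_j\Psi_j(u_j)$. It has $f'=f+5r-1$ entries, their total size is at most $1/(8rK)$, and

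$$\beta^2H(u)^2+\|\Psi(u)\|^2=\mathrm{const}+\sum_{\nu=1}^f\psi^\nu(u)^2. \tag{8}$$

Let $e_0,\dots,e_r$ be distinct rows of a Hadamard matrix of order $N$. Every column will have the form $(e_j,\zeta)$, where $\zeta=(\zeta',\zeta'',\zeta^*,\zeta^\circ)$ has blocks of lengths $B,B,1,f'$. The total length is $P$.

With $K_1=1$ and $K_j=K$ for $j\ge2$, define

$$y=\tfrac N2\,(1,2,\dots,2^{B-1};\ -1,-2,\dots,-2^{B-1};\ 2^B;\ 0),$$

$$\lambda_{jk}=\tfrac12\big(\Psi_j(k-1)-\Psi_j(k)\big)\quad(1\le k\le K_j),\qquad \lambda_0=\tfrac12\sum_j\big(\Psi_j(0)+\Psi_j(K_j)\big).$$

*Two heavy groups.* Put $\mu_0=(0,0,0,\lambda_0)$ and $\mu_1=(0,0,0,\lambda_{11})$. For every sign vector $\zeta$:

- group $0$ contains the column $(e_0,\zeta)$ with weight $2^{N-P}\big(L+2rK+(y+\mu_0)\cdot\zeta\big)$;
- group $1$ contains the column $(e_1,\zeta)$ with weight $2^{N-P}(L+\mu_1\cdot\zeta)$.

These weights are positive. Their totals are $L+2rK$ and $L$, and the weighted sums of $\zeta$ are $y+\mu_0$ and $\mu_1$.

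*Light groups.* For $j=2,\dots,r$ and $k=1,\dots,K$, group $(j,k)$ has total weight $1$. We describe it as a probability distribution of columns $(e_j,\zeta)$. Each outcome is one neuron, whose weight is its probability.

Let $U$ be uniform on $\{0,\dots,2^B-1\}$, and let $U'=U+2^{B-1}+\gamma_k$. Write binary digits as signs, with $0\mapsto-1$ and $1\mapsto+1$. Then:

- $\zeta'$ consists of the lowest $B$ digits of $U'$, and $\zeta^*$ is its next digit;
- $\zeta''$ consists of the $B$ digits of $U$;
- $\zeta^\circ$ is independent of $U$ and has probabilities $2^{-f'}(1+\lambda_{jk}\cdot\zeta^\circ)$.

Each of $\zeta'$ and $\zeta''$ is uniformly distributed. Throughout the group,

$$y\cdot\zeta=\tfrac N2\big(2(U'-U)-2^B\big)=N\gamma_k, \tag{9}$$

and the mean of $\zeta$ is $\mu_{jk}=(0,0,2^{1-B}\gamma_k,\lambda_{jk})$. The bound on the sizes gives

$$\|\mu_0\|_1+\|\mu_1\|_1+\sum_{j,k}\|\mu_{jk}\|_1\le\tfrac18+rK^22^{1-B}\le\tfrac12. \tag{10}$$

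Define $\sigma^u$ to be $+1$ on group $0$ and $1-2u_1$ on group $1$. On group $(j,k)$ let it be $-1$ if $k\le u_j$ and $+1$ otherwise. The statements about the weights, the number of neurons and $M(\sigma^u)$ are immediate.

**2°. The heavy groups do not split.** Write $V=LV_0+V_1$, where $V_0$ is the sum over the two heavy groups with all weights replaced by $2^{N-P}$. Then

$$\|V_1\|\le\sqrt P\,(\|y\|_1+3rK+1)\le2^P.$$

Let $m_0$ and $m_1$ be the uniform averages of $\sigma$ over the heavy groups. By Bessel's inequality, the uniform average of $\sigma\zeta$ over group $i$ has squared norm at most $1-m_i^2$. Therefore

$$\|V_0\|^2\le2N-(N-2)\big[(1-m_0^2)+(1-m_1^2)\big].$$

If $\sigma$ is not constant on a heavy group, this is at most $2N-2^{-P}$. Since $L=2^{4P}$, it follows that

$$\|V\|^2\le2NL^2-2^{7P}+2\sqrt{2N}\,2^{5P}+2^{2P}\le2NL^2-1. \tag{11}$$

**3°. The functional on the remaining configurations.** Now let $\sigma$ equal $+1$ on group $0$ and $m_1=\pm1$ on group $1$. Write $\mathbb E_{jk}$ for the average over group $(j,k)$, and put

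$$m_{jk}=\mathbb E_{jk}\sigma=1-2v_{jk},\qquad Z_{jk}=\mathbb E_{jk}\big[(\sigma-m_{jk})\zeta\big],$$

$$\mu=\mu_0+m_1\mu_1+\sum_{j,k}m_{jk}\mu_{jk},\qquad Z=\sum_{j,k}Z_{jk}.$$

Then

$$V=\Big((L+2rK)e_0+Lm_1e_1+\sum_{j,k}m_{jk}e_j,\ \ y+\mu+Z\Big).$$

By (9), $y\cdot Z=0$ and $y\cdot\mu=N\sum_{j,k}\gamma_km_{jk}$. Let $\Delta_j$ be the quantity (5) for chain $j$, and let $\Delta=\sum_j\Delta_j$. Identity (4) gives

$$\|V\|^2=C_0-4N\Delta+\|\mu+Z\|^2, \tag{12}$$

with a constant $C_0\ge2NL^2$.

For $\sigma=\sigma^u$ we have $\Delta=0$ and $Z=0$. Also $\mu=(0,0,\beta H(u),\Psi(u))$, because $\sum_k\gamma_km_{jk}=2u_j(K-u_j)$ and the sums of the $\lambda_{jk}$ telescope. Together with (8), this proves (a) and (b). Together with (11), it proves (c) when a heavy group is split.

**4°. Splitting the light groups does not pay.** Put $q_{jk}=v_{jk}(1-v_{jk})$. Both $\mathbb E_{jk}|\sigma-m_{jk}|$ and $\mathbb E_{jk}|\sigma-m_{jk}|^2$ equal $4q_{jk}$. Hence $\mathbb E_{jk}|\sigma-m_{jk}|^{4/3}\le4q_{jk}$.

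A uniform sign vector $\omega$ satisfies $\mathbb E(z\cdot\omega)^4\le3\|z\|^4$, and the law of $\zeta^\circ$ is at most twice the uniform law. So for a unit vector $z$, the triangle inequality in $L^4$ and the Cauchy–Schwarz inequality give

$$\big(\mathbb E_{jk}(z\cdot\zeta)^4\big)^{1/4}\le3^{1/4}\big(\|z'\|+\|z''\|\big)+|z^*|+6^{1/4}\|z^\circ\|\le\sqrt7.$$

By Hölder's inequality,

$$\|Z_{jk}\|\le\sqrt7\,(4q_{jk})^{3/4}. \tag{13}$$

Fix a chain $j$ and omit its index from $v$ and $q$. Formula (5) can be written as

$$\Delta_j=\sum_{k,l}(1-v_{\min(k,l)})\,v_{\max(k,l)}.$$

Divide the indices into two classes, according as $v_k\le1/2$ or $v_k>1/2$. If $k$ and $l$ are in the same class, their term is at least $\frac12\min(q_k,q_l)$. Let $n_1(t)$ and $n_2(t)$ count the indices with $q_k>t$ in the two classes. Then

$$\Delta_j\ge\frac12\int_0^{1/4}(n_1^2+n_2^2)\,dt\ge\frac14\int_0^{1/4}(n_1+n_2)^2\,dt.$$

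Since $\int_0^{1/4}t^{-1/2}dt=1$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_kq_k^{3/4}\Big)^2=\Big(\frac34\int_0^{1/4}t^{-1/4}(n_1+n_2)\,dt\Big)^2\le\frac94\Delta_j.$$

With (13) this yields $\|\sum_kZ_{jk}\|^2\le126\Delta_j$, and therefore $\|Z\|^2\le126r\Delta$.

Moreover $\|Z\|_\infty\le4\sum_{j,k}q_{jk}\le4\Delta$, so (10) gives $2\mu\cdot Z\le4\Delta$. As $4N=128r$, formula (12) implies

$$\|V\|^2\le C_0+\|\mu\|^2-(2r-4)\Delta\le C_0+\big(\|\mu\|^2-\Delta\big)-\Delta.$$

For fixed $m_1$, the function $\|\mu\|^2-\Delta$ is convex in $(v_{jk})$, so it attains its maximum at a vertex of the cube. If some chain is not a step there, the value is at most $\frac14-2<0$. The other vertices are the $\sigma^u$, where the value is nonnegative. Hence

$$\|V(\sigma)\|^2\le\max_u\|V(\sigma^u)\|^2-\Delta.$$

Finally, let $\sigma$ differ from every $\sigma^u$. If it splits no light group, then $\Delta\ge2$. If it splits one, then $\Delta\ge2^{-B-f'-2}\ge2^{-P}$, because every light neuron has weight at least $2^{-B-f'-1}$. This proves (c). ∎
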